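# Tight time bounds for the nadir point of multiobjective knapsack and assignment problems under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract** Exact methods for the nadir point are designed to avoid enumeration. We determine how much they can save in the worst case, assuming the Strong Exponential Time Hypothesis. Let $N=2^n$ for the knapsack problem with $n$ items, and let $N=n!$ for the $n\times n$ assignment problem. For any fixed number $p\ge3$ of objectives and any $\delta>0$, the nadir point cannot be computed in time $O(N^{1-\delta})$. Listing all feasible solutions therefore has the optimal exponent. More generally, if the objective coefficients are at most $N^\alpha$, and knapsack weights and capacity are at most $2n$, the optimal exponent of $N$ is $\min\{1,\alpha(p-2)\}$. The lower bounds hold even if ε-constraint models are solved for free, and even for deciding whether a 0–1 valued objective has equal ideal and nadir values.

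**Keywords** Nadir point · Multiobjective discrete optimization · Optimization over the efficient set · Fine-grained complexity

## 1 Introduction

A problem with conflicting objectives usually has many efficient solutions, none of which can be improved in one objective without a loss in another. In multiobjective discrete optimization (MODO) they may be far too numerous to list. A more modest request is the range of each objective over the efficient set. The best values form the ideal point, which requires only single-objective optimization. The worst values form the nadir point. We ask whether the nadir point can be found substantially faster than by enumeration.

With two objectives, the payoff table gives the nadir point. Isermann and Steuer [13] report that it can be far off when there are more. Ehrgott and Tenfelde-Podehl [9] reduce the case of $p$ objectives to enumeration problems with $p-1$ objectives. Kirlik and Sayın [16] obtain each component by searching a space of dimension $p-2$ with ε-constraint models. On random knapsack and assignment instances, their search visits only a small part of the nondominated set. Another exact method is given by Köksalan and Lokman [18]. The algorithms of Jorge [15] and Boland et al. [3] for optimizing a linear function over the efficient set also apply. These studies leave open whether savings of this kind can be guaranteed, and whether the dimension $p-2$ can be reduced further.

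The complexity of generating the nondominated set is examined in [2], and polynomial algorithms for a fixed number of variables and objectives are given in [7]. A nadir value involves an alternation of quantifiers, since we seek a poor solution that no other solution dominates. Several knapsack problems with such an alternation are $\Sigma_2^p$-complete [6]. A completeness result, however, does not distinguish a running time of $2^n$ from one of $2^{n/10}$.

Exponents can be determined under the Strong Exponential Time Hypothesis (SETH) [11]. The closest results known to us concern pseudo-polynomial algorithms. Abboud et al. [1] treat subset sum and bicriteria paths, Jansen and Rohwedder [14] treat integer programs with few rows, and Bringmann et al. [4] treat packing and scheduling. These results concern the exponent of the numerical data. A bound of $2^n$ in the number of items cannot be inherited from subset sum, which is solvable in about $2^{n/2}$ steps [10] and, according to a recent preprint [21], in randomized time $O(2^{0.49n})$. Moreover, hardness that resides in one ε-constraint model says nothing about the search that calls such models.

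In this study, we prove matching upper and lower bounds, under SETH, for the knapsack and assignment problems with any fixed $p\ge3$. Let $N=2^n$ and $N=n!$, respectively. Suppose that the objective coefficients are at most $N^\alpha$, and that knapsack weights and capacity are at most $2n$. Then the nadir point can be computed in time

$$N^{\min\{1,\ \alpha(p-2)\}+o(1)},$$

and no smaller exponent is possible. The first term of the minimum corresponds to listing every feasible solution. The second corresponds to a grid of the dimension used in [16]. On the same instances, the ideal point and the payoff table take polynomial time.

The lower bounds apply to algorithms that see the whole instance and have all its ε-constraint models solved for free. They also apply to any estimate whose error is guaranteed to be at most a fixed fraction, less than one, of the range between the ideal and nadir values. For optimizing a linear function over the efficient set with $p\ge2$, we obtain the same optimal running time with $p-1$ in place of $p-2$.

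Sect. 2 fixes the notation, and Sect. 3 develops the tools for the reductions. The upper bounds are derived in Sect. 4. Sect. 5 contains the reductions and the main result, Theorem 4. Sect. 6 concludes.

## 2 Notation and definitions

A MODO problem has a finite feasible set $\mathcal X$ and linear objectives $f=(f_1,\dots,f_p)$, which are all minimized or all maximized. Its outcome set is $\mathcal Y=f(\mathcal X)$.

**Definition 1** An outcome *dominates* a different outcome if it is at least as good in every objective, and we use the same word for the corresponding solutions. A solution is *efficient* if no feasible solution dominates it. The outcomes of the efficient solutions form the *nondominated set* $\mathcal Y_{ND}$.

**Definition 2** The *ideal value* $y^I_k$ and the *nadir value* $y^N_k$ are the best and the worst value of $y_k$ over $y\in\mathcal Y_{ND}$. The *nadir point* is $y^N=(y_1^N,\dots,y_p^N)$.

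We use the two combinatorial problems of [16]. In the multiobjective knapsack problem (MOKP), each of $n$ items has a positive integer weight and $p$ nonnegative integer profits. We maximize the total profits over item sets of weight at most $W$. In the multiobjective assignment problem (MOAP), there are $n$ agents and $n$ tasks, and each agent–task pair has $p$ nonnegative integer costs. We minimize the total costs over one-to-one assignments.

We put $N=2^n$ for MOKP and $N=n!$ for MOAP. Let $U$ be $n$ times the largest objective coefficient, so that all objective values lie in $\{0,\dots,U\}$. Unless stated otherwise, $p\ge3$ is fixed and $q=p-2$. Logarithms are binary, and $e_i$ denotes a unit vector.

**Definition 3** An *ε-constraint model* optimizes one objective, or the sum of all objectives, in the direction of the problem. Its constraints are $x\in\mathcal X$ and, for any chosen indices $j$, that $f_j(x)$ is at least as good as a given $\varepsilon_j$. An algorithm has *free models* if it can obtain in one step an optimal solution, or a report of infeasibility, for any such model of its input instance.

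This covers both stages of the scalarization in [16], lexicographic optimization, and the test of a solution for efficiency.

SETH states that for every $\delta>0$ there is an $h$ such that satisfiability of formulas in conjunctive normal form, with $\nu$ variables and at most $h$ literals per clause, cannot be decided in time $O(2^{(1-\delta)\nu})$. We use the following result of Impagliazzo et al. [12].

**Sparsification Lemma** *For every $h$ and $\eta>0$ there is a constant $c$ with the following property. A formula as above can be written, in time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ such formulas on the same variables, each with at most $c\nu$ clauses.*

We call a formula *sparse* if it has $\mu=O(\nu)$ clauses, $\mu\ge1$, each on exactly $h$ distinct variables. A shorter clause can be replaced by at most $2^h$ extensions, so the last requirement is no restriction. Asymptotic notation may depend on $p$, $h$ and $c$, and $\nu$ is assumed to be large.

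For clause $t$, define $z^t\in\{-1,0,1\}^\nu$ by $z^t_i=1$ if variable $i$ occurs positively, $z^t_i=-1$ if it occurs negatively, and $z^t_i=0$ otherwise. For a truth assignment $\xi\in\{0,1\}^\nu$,

$$\xi\text{ violates clause }t\iff \xi+z^t\in\{0,1\}^\nu. \tag{1}$$

## 3 Theoretical background

Our reductions represent truth assignments by feasible solutions that have the worse of two possible values of $f_p$. A violated clause will allow a move that improves $f_p$ and leaves all other objectives unchanged. The worse value then appears in the efficient set only if the formula is satisfiable.

To control the moves, we give each solution an integer vector, called its *signature*, and make the first $p-1$ objectives preserve it. The lemma below combines two standard devices. These are objectives with a constant sum (see [8]) and positional encoding spread over several rows (compare [14]).

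**Lemma 1** *Let $\mathcal B$ be the set of integer vectors $a$ with $|a_\rho|\le H_\rho$ for every coordinate $\rho$, where the $H_\rho$ are positive integers. In polynomial time one can find integer linear forms $\psi_1,\dots,\psi_{p-1}$ and a positive integer*

$$\Lambda\le q\,|\mathcal B|^{1/q}\max_\rho(2H_\rho+1)$$

*such that*

*(i) $\psi_1+\dots+\psi_{p-1}=0$;*

*(ii) $|\psi_j(a)|<\Lambda/2$ for all $j$ and all $a\in\mathcal B$;*

*(iii) the map $a\mapsto(\psi_1(a),\dots,\psi_{p-1}(a))$ is injective on $\mathcal B$.*

*Proof* Put $M_\rho=2H_\rho+1$. Distribute the coordinates one at a time over $q$ *classes*, always choosing a class whose product of the numbers $M_\rho$ is currently smallest. The largest final product $P$ is at most $|\mathcal B|^{1/q}\max_\rho M_\rho$.

Let the *place value* $P_\rho$ be the product of $M_{\rho'}$ over the coordinates $\rho'$ that precede $\rho$ in its class. Set

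$$\psi_j(a)=\sum_{\rho\text{ in class }j}P_\rho a_\rho\quad(j\le q),\qquad \psi_{p-1}=-\sum_{j\le q}\psi_j,\qquad \Lambda=qP.$$

Then (i) holds. Within a class, telescoping gives

$$\sum_{\rho'\text{ precedes }\rho}P_{\rho'}H_{\rho'}=\frac{P_\rho-1}{2}. \tag{2}$$

In the same way, the sum over a whole class is less than $P/2$, which proves (ii).

Suppose that $a,a'\in\mathcal B$ differ in class $j$, and let $\rho$ be the first coordinate of that class in which they differ. Then $\psi_j(a)-\psi_j(a')\equiv P_\rho(a_\rho-a'_\rho)$ modulo $P_\rho M_\rho$. This residue is nonzero because $0<|a_\rho-a'_\rho|<M_\rho$. Hence (iii) holds. □

For MOKP, the main difficulty is the number of items. One item per variable and one per clause would give $n\ge\nu+\mu$. The ratio $\mu/\nu$ is not bounded independently of $h$, so this would yield no fixed exponent. We need to generate all clause moves from only $o(\nu)$ additional items.

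The first step is to shorten the vectors $z^t$ by a detecting matrix. Such matrices are due to Lindström [20] and Cantor and Mills [5]. Knop et al. [17] use them to reduce the number of rows of an integer program. The following is a signed variant of the recursion in [5,17].

**Lemma 2** *For every $k\ge0$ there is an explicit matrix $D_k$ with $3^k$ rows, $3^k(1+k/3)$ columns and entries in $\{-1,0,1\}$, such that $D_kv\ne0$ for every nonzero vector $v$ with entries in $\{-2,\dots,2\}$.*

*Proof* Let $D_0=(1)$ and

$$D_{k+1}=\begin{pmatrix}D_k&D_k&D_k&I\\ D_k&-D_k&0&0\\ 0&D_k&-D_k&0\end{pmatrix}.$$

The dimensions follow by induction. If $D_{k+1}(v_1,v_2,v_3,v_4)=0$, then $D_kv_1=D_kv_2=D_kv_3$ and $3D_kv_1+v_4=0$. The entries of $v_4$ are divisible by three, so $v_4=0$. By induction, $v_1=v_2=v_3=0$. □

For the rest of this section, take $D=D_k$ with the largest $k$ such that $3^k\le\nu^{1/3}$. It has $r=\Theta(\nu^{1/3})$ rows and $B=\Theta(\nu^{1/3}\log\nu)$ columns. After adding fewer than $B$ unused variables, we may assume $\nu=GB$ for an integer $G$. Then $Gr=O(\nu/\log\nu)$. We split the variables into $G$ blocks of length $B$, and write $v_g$ for block $g$ of a vector $v\in\mathbb Z^\nu$.

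Recording all entries of $D\xi_g$ in the signature would make the objective coefficients too large. The next lemma shows that one linear combination of them suffices.

**Lemma 3** *Let $K=2^BG\mu+1$. For every $\xi\in\{0,1\}^\nu$ there is a $\theta\in\{1,\dots,K\}^r$ such that, for all $\xi'\in\{0,1\}^\nu$, all clauses $t$ and all blocks $g$,*

$$\theta^{\mathsf T}D(\xi'_g-\xi_g-z^t_g)=0\quad\Longrightarrow\quad \xi'_g=\xi_g+z^t_g .$$

*Proof* For fixed $\xi$ there are at most $2^BG\mu$ vectors $v=\xi'_g-\xi_g-z^t_g$. If $v\neq0$, then $Dv\ne0$ by Lemma 2, and at most a fraction $1/K$ of the vectors $\theta$ satisfy $\theta^{\mathsf T}Dv=0$. These fractions sum to less than one. □

We now construct a small system of equations whose solutions produce exactly the shortened clause vectors.

**Lemma 4** *Given a sparse formula, one can construct in polynomial time an integer system $Eu=b$ in $s=O(\nu/\log\nu)$ variables, and integer $r\times s$ matrices $F_1,\dots,F_G$, with the following properties.*

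*(i) The tuples $(F_1u,\dots,F_Gu)$ with $u\in\{0,1\}^s$ and $Eu=b$ are exactly the tuples $(Dz^t_1,\dots,Dz^t_G)$, $t=1,\dots,\mu$.*

*(ii) If $u\ge0$ and $Eu=0$, then $u=0$.*

*(iii) All entries have absolute value $\nu^{O(1)}$. There are $O(\nu/\log\nu)$ equations. All but $O(\sqrt\nu)$ of them have right-hand side zero and four nonzero coefficients, each equal to $\pm1$.*

*Proof* Describe a literal by its block $g$ and a signed unit vector $v\in\mathbb Z^B$, with the sign convention of $z^t$. Number the signed unit vectors by $\#v\in\{0,\dots,2B-1\}$. Give the literal the code $2B(g-1)+\#v$, which lies in $\{0,\dots,2\nu-1\}$.

Arrange the clauses in an $R\times R$ table, where $R=\lceil\sqrt\mu\,\rceil$, repeating clauses to fill it. Let $T^l_{ij}$ be the code of the $l$th literal of the clause in cell $(i,j)$. Variables $\lambda_i$ and $\lambda'_j$ select a cell. For each $l=1,\dots,h$, variables $\beta^l_g$ and $\pi^l_v$ select a literal. We require

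$$\sum_i\lambda_i=1,\qquad\sum_j\lambda'_j=1,\qquad\sum_g\beta^l_g=1,\qquad\sum_v\pi^l_v=1. \tag{3}$$

Consider the linear expressions

$$\Delta^l_j=\sum_g2B(g-1)\beta^l_g+\sum_v(\#v)\pi^l_v-\sum_iT^l_{ij}\lambda_i .$$

For all $l$ and $j$, and for both signs, we impose

$$\pm\Delta^l_j+2\nu\lambda'_j+S^{l,\pm}_j=2\nu . \tag{4}$$

Here each slack $S^{l,\pm}_j$ is a number written in binary with $\lceil\log(4\nu)\rceil$ new variables. Under (3) we have $|\Delta^l_j|<2\nu$. Thus (4) can always be met if $\lambda'_j=0$. If $\lambda'_j=1$, it can be met exactly when $\Delta^l_j=0$. Equations (3) and (4) therefore say that the selected literals are those of the selected clause.

Finally, introduce variables $o^l_{g\rho\tau}$ for $\rho=1,\dots,r$ and $\tau\in\{-1,0,1\}$, with

$$\sum_\tau o^l_{g\rho\tau}-\beta^l_g=0\qquad\text{for all }l,g,\rho, \tag{5}$$

$$\sum_{g,\tau}\tau\,o^l_{g\rho\tau}-\sum_v(Dv)_\rho\,\pi^l_v=0\qquad\text{for all }l,\rho. \tag{6}$$

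Suppose that the $l$th selected literal is $(g,v)$. Then (5) and (6) have a unique binary solution for this $l$. In block $g$ it has $o^l_{g\rho\tau}=1$ exactly when $\tau=(Dv)_\rho$, and in all other blocks it is zero.

Let $u$ collect all the variables, let $Eu=b$ be the system (3)–(6), and set $(F_gu)_\rho=\sum_{l,\tau}\tau\,o^l_{g\rho\tau}$. Summing over the literals of the selected clause proves (i).

If all right-hand sides are replaced by zero and $u\geq0$, then (3) forces $\lambda,\lambda',\beta,\pi$ to vanish. Equations (4) and (5) force the remaining variables to vanish. This proves (ii).

The number of variables is $O(Gr+B+R\log\nu)=O(\nu/\log\nu)$. There are $hGr$ equations of type (5) and $O(R+r)$ others, which gives (iii). □

## 4 Finding the nadir point

The upper bounds follow from standard dynamic programming and the reduction of dimension in [9,16]. We include the argument because the exact exponent matters. We use the fact that the nondominated members of a list of $M$ points in fixed dimension can be found with $M(\log M)^{O(1)}$ comparisons [19].

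**Theorem 1** *Up to factors polynomial in the input length, the nadir point can be computed in time $\min\{2^n,\,W(U+1)^{p-2}\}$ for MOKP, and in time $\min\{n!,\,2^n(U+1)^{p-2}\}$ for MOAP.*

*Proof* The first terms are obtained by listing and filtering all outcomes. For the second terms we use the language of minimization. Fix $k$ and some $m\ne k$. For every attained vector $(y_j)_{j\ne k,m}$, keep the outcome with these entries whose pair $(y_m,y_k)$ is lexicographically smallest. Let $Z$ be the set of outcomes kept, so that $|Z|\le(U+1)^{p-2}$.

We claim that $y^N_k$ is the largest $k$th entry among the points of $Z$ that are not dominated within $Z$. For $y\in\mathcal Y$, let $y^*$ lexicographically minimize $(\sum_{j\ne k}y'_j,\ y'_k)$ over the outcomes $y'$ with $y'_j\le y_j$ for all $j\ne k$. Then $y^*\in Z\cap\mathcal Y_{ND}$. Moreover, $y_k\le y^*_k$ unless $y^*$ dominates $y$. Hence every $y\in Z$ that is not dominated within $Z$ has $y_k\le y^*_k\le y^N_k$. Conversely, if $y\in\mathcal Y_{ND}$ attains $y^N_k$, then so does $y^*$. The claim follows.

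The lexicographic order is preserved by addition, so $Z$ can be computed by dynamic programming. For MOKP, a state consists of the number of items processed, the weight used, and the $p-2$ partial objective values. For MOAP, we process the agents in order, and a state consists of the set of tasks used and these $p-2$ values. Each state stores the lexicographically best pair $(f_m,f_k)$. Filtering $Z$ and repeating for each $k$ gives the stated bounds. □

## 5 Lower bounds

We first give the two reductions, which do not depend on any hypothesis. We then show that their ε-constraint models can be solved in subexponential time, and compare the resulting bounds with Theorem 1.

### 5.1 The multiobjective knapsack problem

**Theorem 2** *Given a sparse formula $\varphi$ with $\nu$ variables, one can construct in time $2^{o(\nu)}$ a list of MOKP instances with $p$ objectives such that*

*(i) each instance has $n=\nu+o(\nu)$ items, weights and capacity less than $2n$, and $U\le2^{\nu/q+o(\nu)}$;*

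*(ii) $f_p$ takes only the values $0$ and $1$ on feasible solutions, and $y^I_p=1$;*

*(iii) $\varphi$ is satisfiable if and only if $y^N_p=0$ for some instance in the list.*

*Proof* We use the notation of Lemmas 3 and 4. There is one instance for each $\theta\in\{1,\dots,K\}^r$ and each $\omega\in\{0,\dots,\nu\}$. Their number is $(\nu+1)K^r=2^{O(\nu^{2/3}\log\nu)}$.

*Construction.* Let $L=\nu+2s+2h+1$ and $W=L+\omega$. A signature has one *block coordinate* for each $g$ and one *control coordinate* for each row of $E$. The items are listed in Table 1.

**Table 1** Items of the knapsack instance

| Item | Weight | Block coordinate $g$ | Control coordinates | Profit in $f_p$ |
|---|---|---|---|---|
| Data item $i$, $1\le i\le\nu$ | $1$ | $\theta^{\mathsf T}D(e_i)_g$ | $0$ | $0$ |
| Auxiliary item $i$, $1\le i\le s$ | $1$ | $-\theta^{\mathsf T}F_ge_i$ | $Ee_i$ | $0$ |
| Idle item | $L$ | $0$ | $0$ | $0$ |
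| Start item $i$, $-h\le i\le s+h$ | $L-i$ | $0$ | $-b$ | $1$ |
| Bundle item $i$, $1\le i\le s$ | $L+1$ | $-\theta^{\mathsf T}F_ge_i$ | $Ee_i$ | $1$ |

For an item set $x$, let $w(x)$ be its weight and $a(x)$ the sum of its signatures. Let $H_\rho$ be one plus the sum, over all items, of the absolute values in coordinate $\rho$. Then every $a(x)$ lies in the box $\mathcal B$ of Lemma 1. Define

$$f_j(x)=\Lambda w(x)+\psi_j(a(x)),\qquad j=1,\dots,p-1. \tag{7}$$

These objectives are linear. By Lemma 1(ii), every item has a positive profit in each of them.

*Size.* We have $n=\nu+3s+2h+2$, and the weights and the capacity are less than $2n$. A block coordinate has $H_\rho\le2^B\nu^{O(1)}$. By Lemma 4(iii), $O(\sqrt\nu)$ control coordinates have $H_\rho\le\nu^{O(1)}$, and the other $O(\nu/\log\nu)$ have $H_\rho=9$. Therefore

$$\log|\mathcal B|\le GB+O\big(G\log\nu+\sqrt\nu\log\nu+\nu/\log\nu\big)=\nu+o(\nu).$$

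Since $\max_\rho H_\rho\le2^{o(\nu)}$, Lemma 1 gives $\Lambda\le2^{\nu/q+o(\nu)}$. This proves (i).

Call the idle, start and bundle items *heavy*. Two heavy items weigh at least $2(L-s-h)=L+\nu+1>W$, so a feasible solution contains at most one. Start item $0$ alone is feasible. This proves (ii).

*Solutions with $f_p=0$.* For $\xi\in\{0,1\}^\nu$ with exactly $\omega$ ones, let $x(\xi)$ consist of the idle item and the data items indicated by $\xi$. Every other feasible solution with $f_p=0$ is dominated:

- If it has no heavy item, each of its first $p-1$ objectives is less than $\Lambda(\nu+s+1)<\Lambda L$. The idle item alone dominates it.
- If it contains the idle item and auxiliary item $i$, replace these two by bundle item $i$. The weight and the signature are unchanged, and $f_p$ increases.
- If it consists of the idle item and fewer than $\omega$ data items, add another data item.

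The solution $x(\xi)$ has weight $W$. By (7) and Lemma 1(i), the sum of the first $p-1$ objectives is $(p-1)\Lambda w(x)$. A feasible solution that dominates $x(\xi)$ must therefore have weight $W$ and tie with it in all these objectives. By Lemma 1(iii),

$$x\in\mathcal X\text{ dominates }x(\xi)\iff w(x)=W,\quad a(x)=a(x(\xi)),\quad f_p(x)=1. \tag{8}$$

The signature of $x(\xi)$ has block coordinates $\theta^{\mathsf T}D\xi_g$ and control coordinates zero.

*Unsatisfiable formulas.* Suppose that $\xi$ violates clause $t$. By (1), $\xi'=\xi+z^t$ is binary. By Lemma 4(i), there is a binary $u$ with $Eu=b$ and $F_gu=Dz^t_g$ for all $g$. Take the data items indicated by $\xi'$, the auxiliary items indicated by $u$, and the start item with index

$$\sum_iu_i+\sum_iz^t_i\in\{-h,\dots,s+h\}.$$

The total weight is $L+\omega=W$. The control coordinates are $Eu-b=0$. Block coordinate $g$ is $\theta^{\mathsf T}D(\xi'_g-z^t_g)=\theta^{\mathsf T}D\xi_g$. By (8), this solution dominates $x(\xi)$. Hence, if $\varphi$ is unsatisfiable, every instance has $y^N_p=1$.

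*Satisfiable formulas.* Let $\xi$ satisfy $\varphi$. Consider the instance in which $\omega$ is the number of ones of $\xi$ and $\theta$ is given by Lemma 3. Suppose that a solution with data part $\xi'$ and auxiliary part $u$ dominates $x(\xi)$. By (8), its heavy item is a bundle item or a start item.

If it is bundle item $i$, the control coordinates give $E(u+e_i)=0$, contrary to Lemma 4(ii). If it is a start item, they give $Eu=b$. Then there is a clause $t$ with $F_gu=Dz^t_g$ for all $g$, and the block coordinates give

$$\theta^{\mathsf T}D(\xi'_g-\xi_g-z^t_g)=0\qquad\text{for all }g.$$

By Lemma 3, $\xi+z^t=\xi'$ is binary. By (1), $\xi$ violates clause $t$, which is a contradiction. Thus $x(\xi)$ is efficient and $y^N_p=0$. □

### 5.2 The multiobjective assignment problem

Here each agent must store almost $\log n$ truth values. A clause move will send a few agents to special tasks, and the resulting change of signature will identify the values they stored.

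**Theorem 3** *Given a sparse formula $\varphi$ with $\nu$ variables, one can construct in time $2^{o(\nu)}$ a list of MOAP instances with $p$ objectives such that*

*(i) each instance has $n!\le2^{\nu+o(\nu)}$ and $U\le2^{\nu/q+o(\nu)}$;*

*(ii) $f_p$ takes only the values $0$ and $1$, and $y^I_p=0$;*

*(iii) $\varphi$ is satisfiable if and only if $y^N_p=1$ for some instance in the list.*

*Proof* In this proof we use shorter blocks. Put

$$B=\lfloor\log\nu-4\log\log\nu\rfloor,\qquad C=2^B,\qquad G=\lceil\nu/B\rceil .$$

Split the variables into $G$ blocks of length $B$, adding unused variables if necessary. Identify the $C$ truth assignments of a block with the integers $C,\dots,2C-1$, which we call *colors*. For each clause $t$, fix $h$ distinct blocks $g(t,1),\dots,g(t,h)$ that together contain its variables.

There is one instance for each multiset of $G$ colors. Since $C\le\nu/\log^4\nu$, the number of instances is at most $(G+1)^C=2^{o(\nu)}$. An instance has a data part and a selector part. Signatures have block coordinates $1,\dots,G$ and control coordinates indexed by $l=2,\dots,h$. Pairs not explicitly allowed below are called *forbidden*.

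*Data part.* There are $G$ main agents, one for each block, and $h$ spare agents. There are $G$ tasks whose *values* are the colors in the multiset, and $h$ tasks of value $0$. All pairs within this part are allowed. Assigning a task to main agent $g$ adds its value to block coordinate $g$. Spare agents contribute nothing.

*Selector part.* For $l=1,\dots,h$, the *labels of stage $l$* are the following pairs $(t,d)$, where $d\in\mathbb Z^G$.

- For every clause $t$ there is a label $(t,-c\,e_{g(t,l)})$ for each color $c$ that makes all literals of clause $t$ in block $g(t,l)$ false.
- Stage $1$ also has the labels $(0,c\,e_g)$ for all colors $c$ and blocks $g$. Every other stage also has the label $(0,0)$.

A stage has at most $(\mu+G)C$ labels. Let $R=\lceil\sqrt{(\mu+G)C}\,\rceil=O(\nu/\log^2\nu)$.

Build a digraph with a root and layers $A_1,A'_1,\dots,A_h,A'_h$ of $R$ vertices each. Put a loop at every vertex. Include all arcs from the root to $A_1$, from $A'_l$ to $A_{l+1}$ for $l<h$, and from $A'_h$ to the root. For each label of stage $l$, include one arc from $A_l$ to $A'_l$, using different vertex pairs for different labels.

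Each vertex is both an agent and a task, and the arcs are the allowed pairs. An allowed assignment of this part is a cover by disjoint cycles. Every cycle other than a loop passes through the root. Hence the cover is either *idle*, consisting only of loops, or *active*, with one long cycle that selects one label $(t_l,d_l)$ in each stage. Every such selection can be realized.

An arc with label $(t,d)$ contributes $-d$ to the block coordinates. In stage $1$ it contributes $-t$ to every control coordinate. In stage $l\ge2$ it contributes $t$ to control coordinate $l$. All other arcs have signature zero.

*Costs and size.* Apply Lemma 1 with $H_\rho=2C(h+1)$ for block coordinates and $H_\rho=\mu$ for control coordinates. The signatures of allowed pairs and of allowed assignments lie in $\mathcal B$. For $j\le p-1$, an allowed pair with signature $a$ has cost $\Lambda+\psi_j(a)>0$, and a forbidden pair has cost $2n\Lambda$. In $f_p$, the loop at the root has cost $1$ and every other pair has cost $0$.

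We have $n=G+h+1+2hR=(1+o(1))\nu/\log\nu$, so $\log n!\le n\log n\le\nu+o(\nu)$. Moreover,

$$\log|\mathcal B|=GB+O(G+\log\nu)=\nu+o(\nu).$$

Hence $U\le2n^2\Lambda\le2^{\nu/q+o(\nu)}$. This proves (i), and (ii) holds because active assignments exist.

An allowed assignment $x$ has $f_j(x)=n\Lambda+\psi_j(a(x))<2n\Lambda$ for $j\le p-1$. Thus every assignment with a forbidden pair is dominated by any active allowed assignment, and it dominates no allowed assignment. We disregard such assignments from now on.

The sum of the first $p-1$ objectives is then constant. By Lemma 1(iii), an idle assignment is dominated if and only if some active assignment has the same signature. Let $\gamma,\gamma'\in\mathbb Z^G$ list the task values of the main agents in the idle and the active assignment, respectively. Equality of signatures means

$$t_1=\dots=t_h,\qquad \gamma'=\gamma+\sum_{l=1}^hd_l. \tag{9}$$

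*Unsatisfiable formulas.* Consider any idle assignment. If $\gamma_g=0$ for some $g$, then some spare agent holds a task whose value is a color $c$. Exchange the tasks of these two agents and select the labels $(0,ce_g),(0,0),\dots,(0,0)$. Then (9) holds.

Otherwise, $\gamma$ describes a truth assignment, and the spare agents hold the tasks of value $0$. Let $t$ be a violated clause. For each $l$, exchange the tasks of main agent $g=g(t,l)$ and spare agent $l$, and select the label $(t,-\gamma_ge_g)$. Again (9) holds. Hence every idle assignment is dominated, and $y^N_p=0$ in every instance.

*Satisfiable formulas.* Let $\gamma$ describe a satisfying truth assignment. In the instance for its multiset of colors, take an idle assignment that realizes $\gamma$. Suppose that (9) holds with common index $t$.

If $t=0$, then $\gamma'_g=\gamma_g+c\ge2C$ for some $g$, which is impossible. If $t\ge1$, then for each $l$ and $g=g(t,l)$ we have $\gamma'_g=\gamma_g-c_l$, where $c_l$ is the color in the selected label. Since $|\gamma_g-c_l|<C$ and every positive task value is at least $C$, it follows that $\gamma_g=c_l$. All literals of clause $t$ are then false, which is a contradiction. The idle assignment is therefore efficient, and $y^N_p=1$. □

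### 5.3 Solving the ε-constraint models

To cover all sizes of coefficients, we will *pad* these instances to a larger size $n=O(\nu)$. For MOKP we add items of weight $W+1$ and profit zero. For MOAP we add vertices that have only a loop to the selector digraph, and define the costs by the same rule. Padding preserves statements (ii) and (iii) of Theorems 2 and 3, and changes $U$ by a polynomial factor.

**Lemma 5** *Every ε-constraint model of an instance from Theorem 2 or 3, padded or not, can be solved in time $2^{o(\nu)}$.*

*Proof* We divide the solutions into *frames*, using the $q$ classes from the proof of Lemma 1. For MOKP, a frame specifies the chosen items other than data items. For each class, it also specifies the number of data items chosen from the blocks of that class. We keep only frames that respect the capacity. There are at most $2^s\nu^{O(1)}$ of them.

For MOAP, assignments with forbidden pairs are dominated and can be ignored. A frame specifies the selector part, the tasks of the spare agents and, for each class, the set of tasks held by its main agents. There are at most $q^G\nu^{O(1)}$ frames.

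In both cases there are $2^{o(\nu)}$ frames. Within a frame, $f_p$ and $\sum_jf_j$ are constant. It therefore suffices to find, in a given frame, a solution that meets given bounds on all objectives, or to report that none exists. The sum of the objectives is then optimized by comparing frames, and a single objective by bisection on its bound.

Within a frame, the choices in different classes are independent, and

$$\psi_j=\text{constant}+\sum_{g\text{ in class }j}P_g\,\bar a_g,\qquad j\le q. \tag{10}$$

Here $\bar a_g$ is the contribution of the data items of block $g$, or of main agent $g$. It satisfies $|\bar a_g|\le H_g$. The bounds on $f_1,\dots,f_q$ restrict each $\psi_j$ from one side. The bound on $f_{p-1}$ restricts $\psi_1+\dots+\psi_q$ from the other side. Thus it is enough to find, in each class, the attainable value of $\psi_j$ that meets its own bound and is closest to it. By bisection, this reduces to deciding whether the sum in (10) can lie in a given interval.

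Process the blocks of the class in decreasing order of place value. Record the partial sum and the resource used, which is a number of items or a set of tasks. After block $g$, the partial sum is a multiple of $P_g$. By (2), the remaining blocks change it by less than $P_g/2$.

If the partial sum is at distance at least $P_g/2$ from both endpoints of the interval, it already determines whether the final sum lies inside. We then discard it or replace it by the symbol "inside". At most two numerical partial sums remain, one near each endpoint. The resulting dynamic program has at most three states for each block and each resource value. There are $2^{o(\nu)}$ resource values and $2^{o(\nu)}$ choices for each block, which proves the lemma. □

### 5.4 Upper and lower bound comparison

For $\alpha>0$, let MOKP($\alpha$) and MOAP($\alpha$) be the classes of instances whose objective coefficients are at most $N^\alpha$. In MOKP($\alpha$) we also require the weights and the capacity to be at most $2n$. In both classes, lexicographic optimization takes polynomial time, by dynamic programming over the weight and by the Hungarian method, respectively. The same therefore holds for the ideal point and the payoff table.

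**Theorem 4** *Fix $p\ge3$ and $\alpha>0$, and let $\kappa=\min\{1,\alpha(p-2)\}$. The following statements hold for MOKP($\alpha$) with $N=2^n$, and for MOAP($\alpha$) with $N=n!$.*

*(i) The nadir point can be computed in time $N^{\kappa+o(1)}$.*

*(ii) Unless SETH fails, it cannot be computed in time $O(N^{\kappa-\delta})$ for any $\delta>0$. This remains true for algorithms with free models that only decide whether $y^N_p=y^I_p$, on instances where $f_p$ takes only the values $0$ and $1$.*

*Proof* Statement (i) follows from Theorem 1, since $U\le nN^\alpha$ and $2^n=(n!)^{o(1)}$.

For (ii), suppose that such an algorithm exists with $0<\delta<\kappa$, and put $\eta=\delta/(3\kappa)$. Fix any $h$ and take a formula with $\nu$ variables and at most $h$ literals per clause. Apply the Sparsification Lemma with parameter $\eta$, and then apply Theorem 2 or 3 to each resulting formula. This gives at most $2^{\eta\nu+o(\nu)}$ instances. The original formula is satisfiable if and only if $y^N_p\ne y^I_p$ in one of them.

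Pad each instance to the smallest size for which $\log N\ge(1+\eta)\nu/\kappa$. This is possible for large $\nu$, because $\kappa\le1$ and initially $\log N\le\nu+o(\nu)$. After padding,

$$\log N=(1+\eta)\nu/\kappa+O(\log\nu),\qquad \alpha\log N\ge(1+\eta)\nu/q\ge\log U .$$

The padded instances therefore belong to the required class.

Run the algorithm on each of them, solving its models by Lemma 5. This multiplies its running time by $2^{o(\nu)}$. The logarithm of the total time is at most

$$\eta\nu+(1+\eta)\Big(1-\frac\delta\kappa\Big)\nu+o(\nu)\le\Big(1-\frac{\delta}{3\kappa}\Big)\nu+o(\nu).$$

Hence satisfiability can be decided in time $O(2^{(1-\delta/(4\kappa))\nu})$ for every $h$. This contradicts SETH. □

The reductions are deterministic. Under the randomized form of SETH, the same proof covers bounded-error algorithms, after each run is repeated $O(\nu)$ times.

**Corollary 1** *Assume SETH, and fix $p\ge3$ and $0<\delta<1$. For MOKP and for MOAP, even with free models, no algorithm does any of the following, where factors polynomial in the input length are allowed:*

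*(i) compute the nadir point in time $(U+1)^{p-2-\delta}$;*

*(ii) compute the nadir point in time $|\mathcal Y_{ND}|^{1-\delta}$;*

*(iii) compute in time $N^{1-\delta}$ an estimate $\hat y$ with $|\hat y_k-y^N_k|\le(1-\delta)\,|y^I_k-y^N_k|$ for all $k$.*

*Proof* Take $\alpha=1/(p-2)$, so that $\kappa=1$. Then $U^{p-2}\le n^{p-2}N$ and $|\mathcal Y_{ND}|\le N$, so (i) and (ii) would contradict Theorem 4. An estimate as in (iii) has $\hat y_p=y^I_p$ if and only if $y^N_p=y^I_p$, which would also contradict Theorem 4. □

**Remark 1** By [16, Theorems 1 and 2], each nadir value can be found by solving a two-stage model at every point of $\{0,\dots,U\}^{p-2}$. Corollary 1(i) shows that, under SETH, no other choice or ordering of ε-constraint models lowers this exponent in the total running time. Corollary 1(iii) concerns the normalized error used in [16, Sect. 5.4] to assess the payoff table. The ideal point itself is an estimate with error at most 100%. Guaranteeing 99% already requires the exponent of complete enumeration.

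The last result compares the nadir problem with the more general problem studied in [3,15].

**Corollary 2** *Fix $p\ge2$ and $\alpha>0$, and let $\kappa'=\min\{1,\alpha(p-1)\}$. Consider maximizing a linear function, with integer coefficients of absolute value at most $N^\alpha$, over the efficient set of an instance of MOKP($\alpha$) or MOAP($\alpha$). This can be done in time $N^{\kappa'+o(1)}$. Unless SETH fails, it cannot be done in time $O(N^{\kappa'-\delta})$ for any $\delta>0$.*

*Proof* For the upper bound, either list all solutions or use the dynamic programs of Theorem 1 with $f_1,\dots,f_{p-1}$ in the state. Each state stores the best value of $f_p$ and, subject to this, the largest value of the given function. Filtering the resulting outcomes gives the optimum.

For the lower bound, take the instances of Theorems 2 and 3 with $p+1$ objectives. Replace their objectives by

$$(2f_1+f_{p+1},\ f_2,\ \dots,\ f_p).$$

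Let $x$ have the worse of the two values of $f_{p+1}$. By integrality, a solution is at least as good as $x$ in $2f_1+f_{p+1}$ if and only if it is at least as good in $f_1$. It ties with $x$ in $2f_1+f_{p+1}$ if and only if it ties in both $f_1$ and $f_{p+1}$. Thus $x$ is efficient in the new instance exactly when it is efficient in the old one.

Consequently, the worst value of $f_{p+1}$ over the new efficient set is $y^N_{p+1}$. It is found by maximizing $-f_{p+1}$ for MOKP and $f_{p+1}$ for MOAP. The coefficients have grown by a factor of at most three, so the padding and running time calculation of Theorem 4 apply with $p+1$ in place of $p$. □

## 6 Conclusion

We determined, under SETH, the worst-case exponent of nadir point computation with a fixed number $p\ge3$ of objectives, for assignment problems and for knapsack problems with small weights. The better of complete enumeration and a computation over a $(p-2)$-dimensional grid is optimal. The difficulty remains when every ε-constraint model is solved for free. Compared with general optimization over the efficient set, the nadir problem saves exactly one dimension of the grid.

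These are conditional worst-case statements, and they are compatible with the savings observed on random instances in [16]. Free models, as defined here, do not include arbitrary integer programs. For knapsack problems with large capacity the lower bounds still apply, but we have not determined whether the factor $W$ in Theorem 1 is necessary.
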